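# Robust Portfolio Policies via Optimal Transport without the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a portfolio manager who rebalances over $T$ periods as side information arrives. The joint law of covariates and returns is known only to lie in an optimal transport ball around $N$ sample paths, and the manager minimizes the worst-case expected loss over all nonanticipative policies. We show that this problem has a polynomial-time approximation scheme. For any loss with values in $[0,1]$ that is convex in the decisions, a $\delta$-optimal policy is obtained from convex programs of size $(N/\delta)^{O(1/\delta)}$ times a polynomial in the horizon and the dimensions. No independence, Markov or separability assumption is needed. The proof rests on a causal quantization theorem: a path can be encoded online with $O(\delta^{-1}\log(N/\delta))$ bits in total, whatever its length, while barely increasing its distance to the nearby sample paths. Under the Gap Exponential Time Hypothesis, the order $1/\delta$ of the exponent is optimal even for one period and a linear loss.

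## 1. Introduction

We study how to act on a stream of side information when its joint distribution with the asset returns is ambiguous. Let $X$ be the side information, $Y$ the returns and $\ell(Y,\alpha)$ the loss of a decision $\alpha\in\mathcal A$. Nguyen, Zhang, Wang, Blanchet, Delage and Ye [14] robustify the decision taken after the event $X\in\mathcal N$ is observed, by solving

$$\min_{\alpha\in\mathcal A}\ \sup_{\mathbb Q\in\mathbb B_\rho,\ \mathbb Q(X\in\mathcal N)\ge\varepsilon}\ \mathbb E_{\mathbb Q}[\ell(Y,\alpha)\mid X\in\mathcal N]. \tag{1}$$

Here $\mathbb B_\rho$ is an optimal transport ball around the empirical distribution. They reduce (1) to conic programs for the mean-variance and mean-CVaR criteria.

Problem (1) yields one decision for one observation. A manager who solves it after each observation follows a policy, but (1) does not optimize that policy, because the worst-case distribution changes with $\mathcal N$. Moreover, conditioning on an exact observation makes the worst case independent of the data, unless an atom of mass $\varepsilon>0$ is imposed there [14, Proposition 3.1]. Both difficulties disappear if we keep the ambiguity set and optimize the policy itself:

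$$V\triangleq\inf_{\varphi}J(\varphi),\qquad J(\varphi)\triangleq\sup_{\mathbb Q\in\mathbb B_\rho}\mathbb E_{\mathbb Q}[\ell(Y,\varphi(X))]. \tag{2}$$

Now $X=(X_1,\dots,X_T)$ is revealed gradually, and $\varphi$ ranges over all nonanticipative policies.

The obstacle to using (2) is computational. Besides degrading the returns, the adversary can merge the covariate histories of samples that call for different decisions, and separate them later in any order. The transport budget couples all periods and all samples. A direct discretization produces a scenario tree whose size is exponential in the horizon and in the covariate dimension. We prove that neither exponential is necessary.

### 1.1. Main Contributions

1. We give an approximation scheme for (2) whose exponent is $O(1/\delta)$ for every horizon and dimension (Theorem 4.2). It returns a deterministic policy, defined on every covariate path, and a bound on its worst-case loss. We also treat policies that observe past returns, when the loss is a linear profit plus convex costs (Theorem 4.3).

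2. We prove a causal quantization theorem, which is an online counterpart of Maurey's sampling lemma (Theorem 3.1). The resulting scenario trees depend on neither the loss nor the returns.

3. We show that the order of the exponent is optimal under the Gap Exponential Time Hypothesis (Theorem 5.1). We also show that the Euclidean covariate cost cannot be replaced by an arbitrary norm (Proposition 5.2).

### 1.2. Related Literature

Conditional formulations related to (1) are developed in [6] and [19]. They compute a single decision for a given conditioning set.

For one period, Zhang, Yang and Gao [22] find an optimal Wasserstein robust policy for the feature-based newsvendor. Yang et al. [20] find optimal rules under causal transport when the decision is one-dimensional. For vector decisions, Zhang and Wang [21] compute stationary points within a parametric class. Adversarial classification over all measurable classifiers is a multimarginal transport problem [8], and the related barycenter problem is NP-hard [1].

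For several periods, Bertsimas, Shtern and Sturt [2] use type-$\infty$ Wasserstein balls and approximate the problem by restricted policy classes. Gao, Arora and Huang [7] obtain optimal policies for linear problems over nested-distance balls, assuming stagewise independence. Special structure has been exploited in optimal stopping [17] and linear-quadratic control [18]. We know of no earlier method for (2) that guarantees near-optimality among all policies in time polynomial in the horizon.

Our proofs use several known ideas:

- Maurey's lemma [15], which is the one-period model for Theorem 3.1;
- exponential weights and the doubling trick [4];
- multiplicative updates made only when the current prediction fails [10];
- one-bit Gaussian measurements [16];
- Newman's reduction of shared randomness to a short list of seeds [13].

The new ingredient is a way to encode the *times* of the updates at a cost independent of the horizon. In causal source coding [12], by comparison, the code length is measured per period. Our lower bound combines the hardness of clique [5], a Cayley graph construction in the style of [9], and a quadratic estimate in the spirit of [11].

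**Notations.** We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and $\mathbf 1_S$ is the indicator vector of a set $S$. Proofs are collected in the appendix.

## 2. Problem Setup

Covariate paths $x=(x_1,\dots,x_T)$ lie in $\mathcal X=(\mathbb R^n)^T$, with $\|x\|^2=\sum_t\|x_t\|^2$. Return paths lie in a subset $\mathcal Y$ of a Euclidean space. The data are $\hat\xi_i=(\hat x_i,\hat y_i)$ for $i\in[N]$. Given a ground cost $\mathbb D$ and a radius $\rho>0$, the ambiguity set is

$$\mathbb B_\rho=\Big\{\frac1N\sum_{i\in[N]}\mathbb Q_i\ :\ \frac1N\sum_{i\in[N]}\mathbb E_{\mathbb Q_i}[\mathbb D(\xi,\hat\xi_i)]\le\rho\Big\},$$

where the $\mathbb Q_i$ are probability measures on $\mathcal X\times\mathcal Y$. A decision is a vector $\alpha=(\alpha_0,\alpha_1,\dots,\alpha_T)\in\mathcal A$, whose block $\alpha_0$ is fixed before anything is observed.

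**Definition 2.1 (Policies and causal maps).** A *policy* is a Borel map $\varphi:\mathcal X\to\mathcal A$ such that $\varphi(x)_t$ depends only on $x_1,\dots,x_t$. A Borel map $q:\mathcal X\to\mathcal X$ with the same property is *causal*.

**Assumption 2.2 (Regularity conditions).**

1. The ground cost is $\mathbb D((x,y),(x',y'))=\|x-x'\|^2+\mathbb D_{\mathcal Y}(y,y')$, where $\mathbb D_{\mathcal Y}$ is continuous, nonnegative and zero on the diagonal.
2. The set $\mathcal Y$ is compact, and $\mathcal A$ is nonempty, compact and convex.
3. The loss $\ell:\mathcal Y\times\mathcal A\to[0,1]$ is continuous, and convex in $\alpha$.

The range $[0,1]$ is a normalization. If $\ell$ averages $T$ bounded stage losses, then an error $\delta$ is an error per period. Both $\ell$ and $\mathcal A$ may couple all periods, so convex transaction costs and turnover limits are allowed.

The mean-variance and mean-CVaR criteria of [14], applied to the cumulative return $\sum_ty_t^\top\alpha_t$, fit this setting after rescaling. Their auxiliary variable $\beta$ becomes part of $\alpha_0$.

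We use the following form of optimal transport duality [3]. We include its short proof because policies need not be continuous.

**Lemma 2.3 (Duality).** Let $h$ be a Borel function with $h(\hat\xi_i)\ge0$ and $|h(\xi)|\le1+\sqrt{\mathbb D(\xi,\hat\xi_i)/\rho}$ for all $i$ and $\xi$. Then, for every $\lambda\ge0$,

$$\sup_{\mathbb Q\in\mathbb B_\rho}\mathbb E_{\mathbb Q}[h]\le\lambda\rho+\frac1N\sum_{i\in[N]}\sup_\xi\big\{h(\xi)-\lambda\mathbb D(\xi,\hat\xi_i)\big\}.$$

Equality holds for some $\lambda\ge0$ such that $\lambda\rho$ is at most the left-hand side.

Our running times count operations on real numbers, including elementary functions, rounding, and uniform and Gaussian draws. We do not track bit complexity.

## 3. Causal Quantization of the Side Information

We would like to replace the observed path by a path from a short list. The replacement must be made online, and it must not increase the transport cost by much, whichever sample the adversary moved. The next theorem shows that this is possible.

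**Theorem 3.1 (Causal quantization).** There is an absolute constant $C$ with the following property. Given $\hat x_1,\dots,\hat x_N\in\mathcal X$, $\delta\in(0,\tfrac12]$ and $\eta\in(0,1)$, a randomized algorithm constructs causal maps $q_1,\dots,q_R$, with

$$R=O\big(\delta^{-2}(nT\log(nT/\delta)+\log(N/\eta))\big),$$

such that the following hold.

1. Each $q_r$ takes its values in an explicit list of at most $(N/\delta)^{C/\delta}$ paths.
2. With probability at least $1-\eta$, simultaneously for all $x\in\mathcal X$ and $i\in[N]$ with $\|x-\hat x_i\|\le1$, at least $(1-\delta)R$ of the maps satisfy
$$\|q_r(x)-\hat x_i\|^2\le\|x-\hat x_i\|^2+\delta. \tag{3}$$

Each list can be generated in time $(N/\delta)^{O(1/\delta)}\operatorname{poly}(n,T)$. Each value $q_r(x)$ can be computed online in time polynomial in $N$, $n$, $T$ and $1/\delta$.

For $T=1$, Maurey's lemma suggests listing the averages of $O(1/\delta)$ samples. Applying it separately in each period gives $N^{O(T/\delta)}$ paths. Applying it once to the whole path requires knowledge of the future.

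In our construction, a decoder outputs a weighted average of the sample paths, and an encoder who sees $x$ occasionally sends a few bits to correct the weights. About $\delta^{-1}\log(N/\delta)$ corrections suffice. Naming their dates directly would cost at least $\log T$ bits each and would give only a quasi-polynomial list.

We instead allow corrections only at the ticks of clocks that the decoder can compute. The encoder may use a finer clock only after a proportionally larger tracking error has accumulated. The total error is bounded, and it pays for all the timing information.

**Remark 3.2 (Size of the lists).** The order of the exponent cannot be improved. Take $T=1$, $\hat x_i=\mathbf 1_{\{i\}}\in\mathbb R^N$ and $\delta=1/(2k)$, with $N\ge2k$. For $|S|=k$ and $x=\mathbf 1_S/k$, property 2 gives a listed point $z$ with $\|z-\hat x_i\|^2\le1-1/(2k)$ for all $i\in S$. No point is this close to more than $2k$ samples, since its mean squared distance to $j$ of them is at least $1-1/j$. The lists therefore contain at least $\binom Nk/\binom{2k}k\ge(\delta N)^{1/(2\delta)}$ points in total.

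## 4. Tractable Reformulations for Robust Policies

### 4.1. Policies driven by side information

We first fix the price of transport. Let $\lambda,M>0$, and let $f_1,\dots,f_N:\mathcal A\to[0,M]$ be convex and continuous. Define

$$\Psi(\varphi)\triangleq\frac1N\sum_{i\in[N]}\sup_{x\in\mathcal X}\big\{f_i(\varphi(x))-\lambda\|x-\hat x_i\|^2\big\}.$$

Apply Theorem 3.1 with $\sqrt{M/\lambda}$ as the unit of length, and let $\mathcal Z$ be the union of the $R$ lists. Consider the convex program

$$\begin{array}{cll}
U\triangleq\min&\displaystyle\frac1N\sum_{i\in[N]}u_i\\[1mm]
\text{s.t.}&u\in\mathbb R_+^N,\quad\alpha^z\in\mathcal A&\forall z\in\mathcal Z\\
&f_i(\alpha^z)\le u_i+\lambda\|z-\hat x_i\|^2&\forall z\in\mathcal Z,\ i\in[N]\\
&\alpha^z_t=\alpha^{z'}_t&\text{if }(z_1,\dots,z_t)=(z'_1,\dots,z'_t),\ \ 0\le t\le T.
\end{array}\tag{4}$$

An optimal solution defines the map

$$\hat\varphi(x)\triangleq\frac1R\sum_{r\in[R]}\alpha^{q_r(x)}. \tag{5}$$

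**Proposition 4.1 (Penalized problem).** The map $\hat\varphi$ is a policy, and $U\le\inf_\varphi\Psi(\varphi)$. If property 2 of Theorem 3.1 holds, then $\Psi(\hat\varphi)\le U+2M\delta$.

For problem (2) we take $M=1$ and

$$f_i(\alpha)=\max_{y\in\mathcal Y}\big\{\ell(y,\alpha)-\lambda\mathbb D_{\mathcal Y}(y,\hat y_i)\big\}. \tag{6}$$

A search over $\lambda$ gives the main result.

**Theorem 4.2 (Approximation scheme for every horizon).** Suppose that Assumption 2.2 holds, and let $\delta\in(0,\tfrac12]$ and $\eta\in(0,1)$. By solving $\lceil2/\delta\rceil$ programs of the form (4), each with

$$|\mathcal Z|\le(N/\delta)^{O(1/\delta)}\big(nT\log(2nT)+\log(1/\eta)\big),$$

one obtains a policy $\hat\varphi$ of the form (5) and a number $\hat V$ such that, with probability at least $1-\eta$,

$$V\le J(\hat\varphi)\le\hat V\le V+\delta.$$

The sets $\mathcal Z$ depend only on $\hat x_1,\dots,\hat x_N$, on $\rho$, $\delta$ and $\eta$, and on the random draws.

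The functions (6) are the ones that appear in the dual of the conditional problem [14, Theorems 3.2 and 4.4]. The scheme runs in polynomial time for fixed $\delta$ whenever convex programs built from them and from $\mathcal A$ can be solved in polynomial time. Any optimality gap left by the solver adds to $\delta$. For example, suppose that $\mathcal A$ is a polytope, $\mathcal Y$ is an ellipsoid and $\mathbb D_{\mathcal Y}$ is the squared Euclidean distance. Then the S-lemma makes (4) a semi-definite program for the mean-variance and mean-CVaR losses, as in [14, Appendix B].

### 4.2. Policies that observe past returns

So far, the observed variables affect the loss only through the decisions. We now let the manager observe a path $x\in\mathcal X$ that contains the returns as well as the covariates. The ambiguity set is the ball $\mathbb B_\rho$ on $\mathcal X$ for the cost $\|x-x'\|^2$, and the loss is

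$$\ell(x,\alpha)=g(\alpha)+\sum_{t\in[T]}c_t(\alpha_0,\dots,\alpha_{t-1})^\top x_t.$$

Here $g$ is convex and continuous, the maps $c_t$ are affine, and $\mathcal A$ is compact and convex. This describes a trading profit net of convex trading and holding costs. Write $c(\alpha)=(c_1,\dots,c_T)$.

**Theorem 4.3 (Observed returns).** Normalize the loss so that $0\le\ell(\hat x_i,\alpha)\le1$ and $\sqrt\rho\,\|c(\alpha)\|\le1$ for all $i$ and $\alpha\in\mathcal A$. Then the conclusion of Theorem 4.2 holds for $J(\varphi)=\sup_{\mathbb Q\in\mathbb B_\rho}\mathbb E_{\mathbb Q}[\ell(X,\varphi(X))]$, with $\lceil4/\delta\rceil$ programs and with the exponent $O(1/\delta^2)$. The policy is (5) composed with an explicit causal change of variables.

## 5. Limits of Tractability

The randomized Gap Exponential Time Hypothesis (Gap-ETH) is stated in [5, Conjecture 2.5]. We use only the following consequence [5, Section 5.1], where $\omega(G)$ denotes the clique number. There are constants $c_1>0$ and $r_1$ such that, for any integers $k\ge r\ge r_1$, no algorithm running in time $O(\nu^{c_1r})$ on $\nu$-vertex graphs distinguishes $\omega(G)\ge k$ from $\omega(G)<r$.

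**Theorem 5.1 (Optimal order of the exponent).** Assume Gap-ETH. There is $c_0>0$ such that, for every sufficiently small $\delta$, no algorithm running in time $O(S^{c_0/\delta})$ on instances of size $S$ can compute $V$ to within $\delta$, or the initial decision $\alpha_0$ of a $\delta$-optimal policy. This holds even when $T=1$, the loss is one minus the portfolio return, $\mathcal A$ is a simplex, and both ground costs are squared Euclidean distances.

The conic reformulations in [14, Section 3] allow any norm on the covariates. The policy problem does not.

**Proposition 5.2 (Maximum norm).** Suppose that the covariate cost is $\|x-x'\|_\infty^2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $V$ to within $1/5$, even for $T=1$ and a linear loss.

## 6. Discussion

Theorems 4.2 and 5.1 show that the order of the exponent is the same for one period and for arbitrarily many. These are complexity results. The constant $C$ from our proof is very large, and we do not propose (4) as a practical method in its present form. Our guarantees are additive. We do not know whether the exponent in Theorem 4.3 can be reduced to $O(1/\delta)$, and we do not treat losses that are nonlinear in the observed variables.

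## Appendix A. Proofs of Main Results

### A.1. Proofs of Section 2

**Proof of Lemma 2.3.** The inequality follows by integrating $h-\lambda\mathbb D(\cdot,\hat\xi_i)$ against $\mathbb Q_i$ and averaging over $i$.

The function $G(r)=\sup_{\mathbb Q\in\mathbb B_r}\mathbb E_{\mathbb Q}[h]$ is finite, nondecreasing and concave on $[0,\infty)$, with $G(0)\ge0$. Let $\lambda\ge0$ be a supergradient at $\rho$, so that $G(r)-\lambda r\le G(\rho)-\lambda\rho$ for all $r\ge0$. Taking $r=0$ gives $\lambda\rho\le G(\rho)$. For arbitrary points $\xi_i$, put $r=N^{-1}\sum_i\mathbb D(\xi_i,\hat\xi_i)$. Then

$$\frac1N\sum_i\big(h(\xi_i)-\lambda\mathbb D(\xi_i,\hat\xi_i)\big)\le G(r)-\lambda r\le G(\rho)-\lambda\rho.$$

Taking the supremum over the $\xi_i$ proves equality. ∎

### A.2. Proofs of Section 3

We first construct one random causal map that works for each fixed $x$. We begin with the tool that turns a vector into a few bits.

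**Lemma A.1 (Sign sketch).** Let $e$ be a vector in a Euclidean space, and let $p\ge1$ be an integer with $\|e\|^2\le p$. Let $g_1,\dots,g_p$ be standard Gaussian vectors and $U_1,\dots,U_p$ uniform variables on $[0,1]$, all independent. Put $\zeta_l=\operatorname{sign}\langle g_l,e\rangle$ if $U_l\le(1+\|e\|/\sqrt p)/2$, and give $\zeta_l$ the opposite sign otherwise, where $\operatorname{sign}0=1$. Then $\tilde e=\sqrt{\pi/(2p)}\sum_l\zeta_lg_l$ satisfies

$$\mathbb E\exp\langle\tilde e-e,u\rangle\le\exp(\pi\|u\|^2)\qquad\text{for all }u.$$

**Proof.** Rotational symmetry gives $\mathbb E[\zeta_lg_l]=\sqrt{2/(\pi p)}\,e$, so $\mathbb E\tilde e=e$. Let $W=\sqrt{\pi/(2p)}\,\zeta_l\langle g_l,u\rangle$, and let $W'$ be an independent copy. By Jensen's inequality, symmetry and the convexity of $\cosh$,

$$\mathbb E\exp(W-\mathbb EW)\le\mathbb E\cosh(W-W')\le\mathbb E\cosh(2W)=\exp(\pi\|u\|^2/p).$$

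The equality holds because $\cosh(2W)$ does not depend on $\zeta_l$. Multiplying over $l$ completes the proof. ∎

#### The construction

Identify a path $x$ with the step function equal to $x_t$ on $[t-1,t)$. For an interval $I\subseteq[0,T]$, write $\langle f,g\rangle_I=\int_If(s)^\top g(s)\,ds$, and let $\|\cdot\|_I$ be the corresponding norm. We build an output function $z$ on $[0,T]$ and set $q(x)_t=\int_{t-1}^tz(s)\,ds$. Jensen's inequality gives

$$\|q(x)-\hat x_i\|\le\|z-\hat x_i\|_{[0,T]}. \tag{7}$$

Put $\theta=1/24$ and $L=\log(9N/\delta^2)$. Time is divided into *epochs*, and each epoch into *phases*. Epoch $j\ge0$ has the budget $\kappa_j=2^j\delta$, and only budgets below $10$ are used. There are thus at most $3/\delta$ epochs, and the last budget lies in $[5,10)$.

In an epoch with budget $\kappa$, set

$$B=\lceil2^{24}L/\kappa\rceil,\qquad\chi=L/B,\qquad e=\sqrt{B/\kappa}\,(x-z),\qquad b_i=\sqrt L\,(\hat x_i-z)\quad(i\in[N]).$$

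We add a dummy index $0$ with $b_0=0$. Each epoch starts with weights $w_0=w_1=\dots=w_N=1$.

A phase that starts at time $\sigma$ uses the normalized weights $v_i=w_i/\sum_{l=0}^Nw_l$ and proceeds as follows.

**Step 1: reference path.** Let $d_i(s)=\|b_i\|^2_{[\sigma,s]}$, and call $i\in[N]$ *active* at time $s$ if $d_i(s)<1$. Let $z(s)$ be the $v$-weighted average of $\hat x_i(s)$ over the active samples, or $\hat x_1(s)$ if there are none. The active set changes at most $N$ times. This rule therefore defines a step function on $[\sigma,T]$ that depends only on $\sigma$ and the weights. It satisfies

$$\sum_{i=0}^Nv_i\,b_i(s)\,\mathbb 1\{d_i(s)<1\}=0. \tag{8}$$

**Step 2: clocks.** For each integer $k\ge0$, define

$$C_k(s)=\sum_{i=0}^Nv_i\min\{d_i(s),k+1\}.$$

A *$k$-tick* is the first time at which $C_k$ attains a given positive multiple of $\chi4^{-k}$.

**Step 3: stopping.** Let $k(s)=\lfloor\|e\|^2_{[\sigma,s]}\rfloor$. The phase stops at the first time $\tau$ that is a $0$-tick or a $k(\tau)$-tick. There are finitely many candidates, since $k(\cdot)$ and each clock are bounded. The *level* of the phase is $K=k(\tau)$. We have $C_0(\tau)\le\chi$, and we call the phase *full* if equality holds. A phase that stops without being full has $K\ge1$.

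**Step 4: update.** Partition $I=[\sigma,\tau]$ at the integers and at the times when the active set changes. The functions that are constant on each piece form a Euclidean space of dimension at most $n(T+N)$, which contains $e$ and every $b_i$. Apply Lemma A.1 in the natural orthonormal basis of this space, with $p=K+1$, and set

$$w_i\leftarrow w_i\exp\big(\theta\langle\tilde e,b_i\rangle_I-3\|b_i\|_I^2\big).$$

The next phase starts at $\tau$. The Gaussian and uniform variables are read from a *seed*, which holds an independent supply for each epoch and phase number.

**End of an epoch.** Suppose that the epoch starts at $s^0$. Let $s^*$ be the first time $s$ with $\|x-z\|^2_{[s^0,s]}=\kappa$, or equivalently $\|e\|^2_{[s^0,s]}=B$. Put $s^*=T$ if there is no such time. Phases that stop strictly before $s^*$ are *completed* as above.

The remaining phase, which starts at $\sigma$, say, makes no update. The output follows its reference path until the first *checkpoint* $s^{**}\ge s^*$. The checkpoints are $T$ and the first times at which some $\|\hat x_i-z\|^2_{[\sigma,s]}$ attains a given multiple of $\kappa/4$ in $(0,6]$. If $s^{**}<T$, the next epoch starts at $s^{**}$.

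The procedure *aborts* if an epoch completes $6B+1$ phases, or if the last epoch ends before $T$. It then outputs $\hat x_1$ for the remaining time.

Every action at time $s$ uses only $x$ on $[0,s)$, and all operations are Borel. Hence $q$ is causal for each seed.

**Lemma A.2 (Counting).** For each seed, $q$ takes at most $\exp(O(L/\delta))$ values.

**Proof.** Given the seed and the earlier phases, a completed phase and its update are determined by its level $K$, its stopping time and $K+1$ signs. Since $C_K\le(K+1)C_0\le(K+1)\chi$ during the phase, there are at most $(K+1)4^K+1$ possible stopping times. A phase of level $K$ therefore has at most $16^{K+1}$ descriptions.

Within an epoch the levels sum to at most $B$, so $\sum(K+1)\le7B+1$. An integer $u$ has at most $2^u$ ordered decompositions into positive parts. The completed phases thus have at most $\sum_{u\le7B+1}32^u\le32^{7B+2}$ joint descriptions. Naming the final checkpoint, or an abort, multiplies this by at most $24N/\kappa+2$.

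An epoch therefore has $\exp(O(L/\kappa))$ descriptions. The claim follows from $\sum_j1/\kappa_j\le2/\delta$. ∎

#### Analysis of one phase

**Lemma A.3.** Let $\Delta_0,\Delta_1,\dots$ be finitely many nonnegative numbers, let $H=\sum_k2^k\Delta_k$, and let $|g|\le\theta\sum_k\sqrt{\Delta_k}$. Then

$$|g|\le\theta\sqrt{2H}\qquad\text{and}\qquad\exp\Big(g-\sum_k\Delta_k\Big)\le1+g+2\theta^2H.$$

**Proof.** The first bound is the Cauchy–Schwarz inequality. If $g\le1$, the second follows from $\exp(g)\le1+g+g^2$.

If $g>1$, then $H>1$. Put $k_0=\lceil\log_2H\rceil$. The term $\theta\sqrt{\Delta_k}-\Delta_k$ is at most $\theta^2/4$ for $k<k_0$, and at most $\theta2^{-(k-k_0)/2}$ for $k\ge k_0$. Hence

$$g-\sum_k\Delta_k\le\frac{\theta^2}4(1+\log_2H)+4\theta\le\log2+\theta^2\log H.$$

Bernoulli's inequality gives $2H^{\theta^2}\le2+2\theta^2H\le1+g+2\theta^2H$. ∎

The next lemma is the central estimate. It shows that waiting for a tick is harmless, however much tracking error accumulates during the wait.

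**Lemma A.4 (One phase).** Let $I=[\sigma,\tau']$, where the phase has not stopped before $\tau'$. Then

$$\sum_{i=0}^Nv_i\exp\big(\theta\langle e,b_i\rangle_I-2\|b_i\|_I^2\big)\le1-\frac12C_0(\tau')+\frac\chi4.$$

**Proof.** Split $I$ into the consecutive intervals $I_k=\{s\in I:k(s)=k\}$. Each satisfies $\|e\|_{I_k}\le1$. The clock $C_k$ increases by at most $\chi4^{-k}$ over $I_k$. Otherwise a $k$-tick would lie in the interior of $I_k$, and the phase would have stopped there.

Fix $i$. Let $\Delta_k$ and $\tilde\Delta_k$ be the increments over $I_k$ of $d_i$ and of $\min\{d_i,k+1\}$, respectively, and put $H_i=\sum_k2^k\tilde\Delta_k$. The bound on the clocks gives

$$\sum_iv_iH_i\le\sum_k2^k\chi4^{-k}\le2\chi. \tag{9}$$

Write $d=d_i(\tau')$, $G_i=\theta\langle e,b_i\rangle_I$ and $\bar G_i=\theta\langle e,b_i\mathbb 1\{d_i<1\}\rangle_I$. We claim that

$$\exp(G_i-2d)\le1+\bar G_i-\tfrac12\min\{d,1\}+3\theta H_i. \tag{10}$$

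*Case $d\le1$.* Here $G_i=\bar G_i$, $\Delta_k=\tilde\Delta_k$ and $|G_i|\le\theta\sum_k\sqrt{\Delta_k}$. By Lemma A.3,

$$\exp(G_i-2d)\le\exp(-d)\,(1+G_i+2\theta^2H_i)\le1-\frac d2+G_i+d|G_i|+2\theta^2H_i.$$

Since $d\le\sqrt d\le\sqrt{H_i}$, we have $d|G_i|\le\sqrt2\,\theta H_i$. This proves (10).

*Case $d>1$.* Put $S=\sum_k\tilde\Delta_k^{1/2}$. The increment of $\min\{d_i,1\}$ over $I_k$ is at most $\tilde\Delta_k$. Hence $H_i\ge1$ and

$$|\bar G_i|\le\theta S\le\theta\sqrt{2H_i}\le\sqrt2\,\theta H_i.$$

Let $k^*$ be the largest $k$ with $\Delta_0+\dots+\Delta_k>k+1$, or $-1$ if there is none. The Cauchy–Schwarz inequality gives $\sum_{k\le k^*}\sqrt{\Delta_k}\le d$. For $k>k^*$ we have $\Delta_k=\tilde\Delta_k$. Therefore $G_i\le\theta d+\theta S$. Applying Lemma A.3 to $(\tilde\Delta_k)$ with $g=\theta S$, and using $\sum_k\tilde\Delta_k\le d$, we obtain

$$\exp(G_i-2d)\le\exp(-(1-\theta)d)\exp(\theta S-d)\le\tfrac12\big(1+\theta S+2\theta^2H_i\big).$$

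It follows that $\exp(G_i-2d)-\bar G_i\le\frac12+(\frac32\sqrt2\,\theta+\theta^2)H_i\le\frac12+3\theta H_i$, which is (10).

Finally, average (10) with the weights $v_i$. The terms $\bar G_i$ sum to zero by (8), and the last term contributes at most $6\theta\chi=\chi/4$ by (9). ∎

#### Analysis of the epochs

**Lemma A.5 (One epoch).** Fix $x$, and condition on the earlier epochs. With probability at least $1-\delta^2/3$, the epoch completes at most $6B$ phases and, with $I=[s^0,s^*]$,

$$2\langle x-z,\hat x_i-z\rangle_I\le\frac\kappa{20}\big(1+\|\hat x_i-z\|_I^2\big)\qquad\forall i\in[N]. \tag{11}$$

**Proof.** For the analysis only, cut the uncompleted phase at $s^*$, count it as not full, and apply Step 4 to it as well. Let $F$ and $P$ count the full and the other phases so far. Let $E_i$ be the product, over the phase intervals $I'$ so far, of

$$\exp\big(\theta\langle e-\tilde e,b_i\rangle_{I'}-\|b_i\|_{I'}^2\big).$$

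Define

$$\Phi=\exp\big(\chi(F-P)/4\big)\sum_{i=0}^Nw_i+\sum_{i=1}^NE_i.$$

The interval of a phase, its type and the functions $e$ and $b_i$ are determined before its sketch is drawn. Since $\pi\theta^2\le1$, Lemma A.1 shows that each $E_i$ is a supermartingale. It also shows that the expected factor by which $\sum_iw_i$ changes is at most the left-hand side in Lemma A.4. This is at most $\exp(-\chi/4)$ for a full phase and at most $\exp(\chi/4)$ for any phase.

Thus $\Phi$ is a nonnegative supermartingale that starts at $2N+1$ and runs for at most $6B+1$ steps. By Markov's inequality, its final value is at most $\exp(L)$ with probability at least $1-\delta^2/3$. We work on this event.

Since $w_0=1$, we have $F-P\le4L/\chi=4B$. At most $B$ completed phases are not full, because each contributes at least $1$ to $\|e\|^2$. If $6B+1$ phases were completed, we would have $F+P\le2P+4B\le6B$, a contradiction.

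The epoch therefore reaches $s^*$, with $P\le B+1\le2B$. Hence $\log w_i\le L+\chi P/4\le3L/2$ and $\log E_i\le L$. The sketches cancel in the product $w_iE_i$, so

$$\theta\langle e,b_i\rangle_I-4\|b_i\|_I^2=\log(w_iE_i)\le4L.$$

Substituting the definitions of $e$ and $b_i$ gives

$$2\langle x-z,\hat x_i-z\rangle_I\le192\sqrt{\kappa L/B}\,\big(1+\|\hat x_i-z\|_I^2\big).$$

Since $\sqrt{\kappa L/B}\le\kappa/4096$, this proves (11). ∎

**Lemma A.6 (One path).** Fix $x$. With probability at least $1-\delta$ over the seed, every $i$ with $\|x-\hat x_i\|\le1$ satisfies $\|q(x)-\hat x_i\|^2\le\|x-\hat x_i\|^2+\delta$.

**Proof.** With probability at least $1-\delta$, the conclusion of Lemma A.5 holds in every epoch that starts. Work on this event. Fix $i$ with $a=\|x-\hat x_i\|^2\le1$, and put $D(s)=\|\hat x_i-z\|^2_{[0,s]}$. We show by induction that every epoch $j$ that starts satisfies

$$D(s_j^{**})-D(s_j^*)\le\kappa_j/4\qquad\text{and}\qquad D(s_j^{**})\le a+\delta. \tag{12}$$

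On each interval $[s_l^0,s_l^*]$ with $l\le j$, use (11) and the identity

$$\|\hat x_i-z\|^2=\|x-\hat x_i\|^2+2\langle x-z,\hat x_i-z\rangle-\|x-z\|^2.$$

For $l<j$, the last squared norm equals $\kappa_l$, and the interval $[s_l^*,s_l^{**}]$ adds at most $\kappa_l/4$ to $D$. Since $\sum_{l<j}\kappa_l=\kappa_j-\delta$, summing gives

$$D(s_j^*)\le a+\frac{\kappa_j}{20}\big(2+D(s_j^*)\big)-\frac34(\kappa_j-\delta). \tag{13}$$

As $\kappa_j<10$, it follows that $D(s_j^*)\le2(a+\delta)\le3$.

Let $\sigma$ be the start of the last phase of epoch $j$. The smallest multiple of $\kappa_j/4$ strictly above $\|\hat x_i-z\|^2_{[\sigma,s_j^*]}$ is below $6$. If it is ever attained, the first such time is a checkpoint. This proves the first part of (12). Inserting $D(s_j^*)\le3$ into (13) then yields

$$D(s_j^{**})\le a+\frac{\kappa_j}4-\frac34(\kappa_j-\delta)+\frac{\kappa_j}4\le a+\delta,$$

which completes the induction.

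By (12), $\|x-z\|^2_{[0,s_j^*]}\le(1+\sqrt{3/2})^2<5$. The last budget is therefore never exhausted, and the procedure reaches $T$ without aborting. Hence $D(T)\le a+\delta$, and (7) completes the proof. ∎

**Proof of Theorem 3.1.** Run the construction with accuracy $\delta/8$ and with $2$ as the unit of length. For each fixed pair $(x,i)$ with $\|x-\hat x_i\|\le2$, Lemma A.6 gives

$$\|q(x)-\hat x_i\|^2\le\|x-\hat x_i\|^2+\delta/2 \tag{14}$$

with probability at least $1-\delta/8$.

Let $h=\delta/(4\sqrt{nT})$, and let $[x]$ be the coordinatewise rounding of $x$ to the lattice $h\mathbb Z^{nT}$. Rounding is causal, and $\|x-[x]\|\le\delta/8$. If $\|x-\hat x_i\|\le1$, then

$$\|[x]-\hat x_i\|^2\le\|x-\hat x_i\|^2+\delta/2.$$

There are at most $N(5/h)^{nT}$ pairs consisting of an index $i$ and a lattice point within distance $2$ of $\hat x_i$. Draw

$$R=\big\lceil\delta^{-2}\big(nT\log(5/h)+\log(N/\eta)\big)\big\rceil$$

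independent seeds. For each pair, Hoeffding's inequality shows that more than $\delta R$ seeds violate (14) with probability at most $\exp(-R\delta^2)$. Let $q_r(x)$ be the output for the $r$-th seed on the input $[x]$. A union bound proves property 2, and Lemma A.2 proves property 1.

To generate a list, decode every description counted in Lemma A.2, and discard those that name a tick or checkpoint that does not exist. Every clock is piecewise linear with $O(N+T)$ pieces, so a named tick, or the next tick after a given time, can be found in polynomial time. The numbers of phases and levels are $O(\delta^{-1}\log(N/\delta))$. This gives the stated running times. ∎

### A.3. Proofs of Section 4

**Proof of Proposition 4.1.** The maps $q_r$ are causal, the decisions $\alpha^z$ satisfy the equality constraints in (4), and $\mathcal A$ is convex. Hence $\hat\varphi$ is a policy.

Given any policy $\varphi$, put $\alpha^z=\varphi(z)$ and $u_i=\sup_x\{f_i(\varphi(x))-\lambda\|x-\hat x_i\|^2\}$. Taking $x=\hat x_i$ shows that $u_i\ge0$. This point is feasible in (4), so $U\le\Psi(\varphi)$.

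Now let $(u,\alpha)$ solve (4). It suffices to show that

$$f_i(\hat\varphi(x))\le u_i+\lambda\|x-\hat x_i\|^2+2M\delta\qquad\text{for all }x\text{ and }i.$$

If $\lambda\|x-\hat x_i\|^2>M$, this follows from $f_i\le M$ and $u_i\ge0$. Otherwise, the rescaled form of (3) shows that at least $(1-\delta)R$ indices $r$ satisfy

$$f_i(\alpha^{q_r(x)})\le u_i+\lambda\|q_r(x)-\hat x_i\|^2\le u_i+\lambda\|x-\hat x_i\|^2+M\delta.$$

The other indices contribute at most $M\delta$ to the average over $r$. The convexity of $f_i$ completes the proof. ∎

**Proof of Theorem 4.2.** The functions (6) are convex and continuous, with values in $[0,1]$. Write $\Psi_\lambda$, $U_\lambda$ and $\hat\varphi_\lambda$ to show the dependence on $\lambda$. For each $\lambda$ in the grid

$$\Lambda=\{j\delta/(2\rho):j=1,\dots,\lceil2/\delta\rceil\},$$

apply Proposition 4.1 with accuracy $\delta/4$ and failure probability $\eta/|\Lambda|$. Let $\hat\lambda$ minimize $\lambda\rho+U_\lambda$ over $\Lambda$, and set

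$$\hat\varphi=\hat\varphi_{\hat\lambda},\qquad\hat V=\hat\lambda\rho+U_{\hat\lambda}+\delta/2.$$

With probability at least $1-\eta$, Lemma 2.3 and Proposition 4.1 give $J(\hat\varphi)\le\hat\lambda\rho+\Psi_{\hat\lambda}(\hat\varphi)\le\hat V$.

For any policy $\varphi$, Lemma 2.3 provides $\lambda^*\in[0,1/\rho]$ with $J(\varphi)=\lambda^*\rho+\Psi_{\lambda^*}(\varphi)$. Choose $\lambda\in\Lambda$ with $\lambda^*\le\lambda\le\lambda^*+\delta/(2\rho)$. Since $\Psi_\lambda(\varphi)$ is nonincreasing in $\lambda$,

$$\hat V\le\lambda\rho+\Psi_\lambda(\varphi)+\delta/2\le J(\varphi)+\delta.$$

Taking the infimum over $\varphi$ gives $\hat V\le V+\delta$. The bound on $|\mathcal Z|$ follows from Theorem 3.1. ∎

**Proof of Theorem 4.3.** For $\lambda>0$, put $f_i(\alpha)=\ell(\hat x_i,\alpha)+\|c(\alpha)\|^2/(4\lambda)$, which is convex and continuous. Completing the square gives

$$\ell(x,\alpha)-\lambda\|x-\hat x_i\|^2=f_i(\alpha)-\lambda\Big\|x-\frac{c(\alpha)}{2\lambda}-\hat x_i\Big\|^2.$$

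Given a policy $\varphi$, consider the map $x\mapsto x'=x-c(\varphi(x))/(2\lambda)$. The shift in period $t$ depends only on $x_1,\dots,x_{t-1}$. The map is therefore a causal bijection of $\mathcal X$ with a causal inverse, and $\varphi'(x')=\varphi(x)$ defines a policy $\varphi'$.

Every policy $\varphi'$ arises in this way: compute $x'_t=x_t-c_t(\varphi'(x'))/(2\lambda)$ recursively, and set $\varphi(x)=\varphi'(x')$. Under this correspondence,

$$\frac1N\sum_i\sup_x\big\{\ell(x,\varphi(x))-\lambda\|x-\hat x_i\|^2\big\}=\Psi(\varphi').$$

The left-hand side is nonincreasing in $\lambda$ for fixed $\varphi$. The normalization ensures that Lemma 2.3 applies to $h(x)=\ell(x,\varphi(x))$, with $\lambda^*\rho\le J(\varphi)\le2$.

Extend the grid $\Lambda$ to $j\le\lceil4/\delta\rceil$. On this grid, $0\le f_i\le1+1/(2\delta)\le1/\delta$. Apply Proposition 4.1 with $M=1/\delta$ and accuracy $\delta^2/4$, so that its error is $\delta/2$. The remaining steps are those in the proof of Theorem 4.2. ∎

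### A.4. Proofs of Section 5

The samples have equal weights, so we need graphs in which a single clique can be spread evenly over all vertices.

**Lemma A.7 (Symmetrization).** From a graph $G$ on $\nu$ vertices, one can construct in polynomial time a translation-invariant graph $\Gamma$ on $\mathbb Z_N$, with $N=18\nu^5+1$ and $\omega(\Gamma)=\omega(G)$.

**Proof.** Choose integers $g_1,\dots,g_\nu\in[0,6\nu^5]$ such that a sum of three of them determines the multiset of indices. This can be done greedily, since each step excludes at most $6\nu^5$ values. The property also holds modulo $N$. In particular, a nonzero difference $g_a-g_b$ determines the pair $(a,b)$.

Join two elements of $\mathbb Z_N$ when their difference is $g_a-g_b$ for an edge $ab$ of $G$. The map $a\mapsto g_a$ sends cliques to cliques, so $\omega(\Gamma)\ge\omega(G)$.

Conversely, translate a clique of $\Gamma$ so that it contains $0$. Two of its nonzero elements $g_a-g_b$ and $g_c-g_d$ differ by some $g_e-g_f$, so $\{a,d,f\}=\{b,c,e\}$ as multisets. If $a\ne c$ and $b\ne d$, then $a=d=e$, and $e$ occurs at least twice on the left but only once on the right. Hence any two of the pairs agree in one coordinate.

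It follows that all the pairs agree in the same coordinate. By symmetry, say that they are $(a,b_1),\dots,(a,b_p)$. Each difference $g_{b_l}-g_{b_j}$ then comes from an edge of $G$, which must be $b_lb_j$. Thus $\{a,b_1,\dots,b_p\}$ is a clique of $G$. ∎

**Proof of Theorem 5.1.** Put $r=\lfloor1/(200\delta)\rfloor$ and $k=4r$, so that $\delta\le1/(50k)$. Given $G$, construct $\Gamma$ as in Lemma A.7. With $s=1/(10k)$, let

$$\hat x_i=s\mathbf 1_{\{i\}}\in\mathbb R^N,\qquad\rho=s^2(1-1/k).$$

One asset returns $1/k$ in every sample. For each independent set $A$ of $\Gamma$ of size one or two, another asset returns $\mathbb 1\{i\in A\}$ in sample $i$. Let $m$ be the number of assets, and let $\mathcal Y=[0,1]^m$.

Before observing $X$, the manager places a fraction $\alpha_0\in[0,1]$ in a deposit with the sure return $1.05/k$. After observing $X$, the manager chooses $\alpha_1\in\mathbb R^m_+$ with entries summing to $1-\alpha_0$. The loss is $\ell=1-1.05\alpha_0/k-y^\top\alpha_1$.

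Let $W$ be the optimal worst-case return when $\alpha_0=0$. For a general $\alpha_0$, the optimal worst-case return is

$$1.05\alpha_0/k+(1-\alpha_0)W. \tag{15}$$

*Suppose that $\omega(G)\ge k$.* Let $K$ be a uniformly random translate of a $k$-clique of $\Gamma$, and let $I$ be uniform on $K$. Then $I$ is uniform on $\mathbb Z_N$. Moving sample $I$ to $(s\mathbf 1_K/k,\hat y_I)$ costs exactly $\rho$. Given $K$, every asset has expected return at most $1/k$, because an independent set meets a clique in at most one vertex. Hence $W\le1/k$.

*Suppose that $\omega(G)<k/4$.* For a probability vector $w$ on the samples, let $\mu(w)\ge1/k$ be the largest expected asset return. Write $\mu=\mu(w)$. Then $w_i\le\mu$ for all $i$. The set $\{i:w_i>\mu/2\}$ is a clique, so its mass is at most $k\mu/4$. Therefore

$$\|w\|^2\le\frac\mu2+\frac\mu2\min\Big\{1,\frac{k\mu}4\Big\}\le\frac54\mu-\frac1{2k},$$

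where the last step is checked separately for $\mu\le2/k$ and for $\mu>2/k$.

For every $x$ we also have $\sum_iw_i\|x-\hat x_i\|^2\ge s^2(1-\|w\|^2)$. By the minimax theorem for matrix games, with $\alpha_1$ ranging over the unit simplex,

$$\max_{\alpha_1}\min_i\Big\{\hat y_i^\top\alpha_1+\frac{4\|x-\hat x_i\|^2}{5s^2}\Big\}\ge\min_w\Big\{\mu(w)+\frac45(1-\|w\|^2)\Big\}\ge\frac45+\frac2{5k}.$$

Choose a maximizer as a Borel function of $x$, using the measurable maximum theorem. Moving the returns reduces its expected return by at most $\sqrt\rho\le s$. Hence

$$W\ge\frac45+\frac2{5k}-\frac45\Big(1-\frac1k\Big)-s=\frac{1.1}k.$$

By (15), the values of $V$ in the two cases differ by at least $0.05/k>2\delta$. Moreover, every $\delta$-optimal policy has $\alpha_0\ge0.6$ in the first case and $\alpha_0\le0.4$ in the second. Either output therefore distinguishes the two cases.

The instance has size polynomial in $\nu$, with a degree that does not depend on $k$. For a sufficiently small $c_0$, the assumed algorithm contradicts the consequence of Gap-ETH stated in Section 5. ∎

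**Proof of Proposition 5.2.** Approximating the clique number within any constant factor is NP-hard [23]. It thus suffices to distinguish $\omega(G)\ge k$ from $\omega(G)\le k/4$, where $k$ is part of the input.

Construct $\Gamma$ as in Lemma A.7. Let $\Delta(i,j)$ equal $0$, $2$ or $4$ according as $i$ and $j$ are equal, adjacent or nonadjacent. This is a metric. With $s=1/(8k)$ and $\hat x_i=s(\Delta(i,j))_{j}$, we have $\|\hat x_i-\hat x_j\|_\infty=s\Delta(i,j)$.

Let $\rho=s^2$ and $\hat y_i=\mathbf 1_{\{i\}}$, and let $\mathcal Y$ be the unit simplex with the squared Euclidean cost. There is no initial decision, and we take

$$\mathcal A=\Big\{\alpha\in[0,1]^N:\sum_j\alpha_j\le k/4\Big\},\qquad\ell(y,\alpha)=1-y^\top\alpha.$$

If $\omega(G)\ge k$, draw $K$ and $I$ as in the previous proof. Move $\hat x_I$ to the coordinatewise midrange of $\{\hat x_i:i\in K\}$, which is at distance at most $s$. Given $K$, every decision has expected return at most $1/4$. Hence $V\ge3/4$.

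If $\omega(G)\le k/4$, let $\varphi(x)$ be the indicator vector of $\{i:\|x-\hat x_i\|_\infty<2s\}$. This set is a clique, so $\varphi(x)\in\mathcal A$. By Markov's inequality, the adversary moves the covariate by $2s$ or more with probability at most $1/4$. Moving the returns adds at most $\sqrt{\rho k}/2\le1/16$ to the expected loss. Hence $V\le5/16$.

The two cases differ by at least $7/16>2/5$, so an estimate of $V$ to within $1/5$ distinguishes them. ∎
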